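# On the Number of Bits that Preserve the Decisions of Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Bayesian network classifier (BNC) is robust to reduced precision if few decisions change when its parameters are replaced by short fixed-point numbers. We bound the worst-case number of bits per parameter needed to keep all but a fraction $\varepsilon$ of the decisions. The new parameters may be chosen freely, features have arbitrary finite alphabets, and probabilities may be arbitrarily close to zero or one. For a two-class naive Bayes (NB) classifier with $L$ independent features, $\frac12\log_2L+\tilde O(\varepsilon^{-1/2})$ bits suffice. In particular, under every product distribution, every Boolean halfspace is $\varepsilon$-close to one with integer weights at most $\sqrt L\,2^{\tilde O(\varepsilon^{-1/2})}$. If the data follow the two-class NB model that defines the classifier, $O(\log L)+\tilde O(\varepsilon^{-1/2})$ bits suffice. For NB with a fixed number of classes and data from a mixture of a fixed number of product distributions, $O(\log L)+\tilde O(\varepsilon^{-1})$ bits suffice. These exponents of $\varepsilon$ are optimal, the last one already for three classes or two mixture components. Tree augmented networks admit no such guarantee: for every $\alpha<1$ there is a fixed $\varepsilon>0$ at which four features with at most $q$ values can require $\Omega(q^\alpha)$ bits. The upper bounds are existence results.**

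***Index Terms*—Bayesian network classifiers, quantization, robustness, linear threshold functions, integer weights**

## I. Introduction

A Bayesian network classifier (BNC) [2] adds one table entry per feature and class and selects the class with the largest sum. On small devices, the word length of these entries is a main cost. Tschiatschek and Pernkopf [1] bounded the classification rate (CR) of BNCs with rounded parameters. They also studied *robustness*, measured by the number of decisions that change under quantization. Their experiments show that robustness depends on the network structure and on how the parameters were learned, and they ask how optimized low-precision parameters relate to rounded ones. Methods for learning such parameters are given in [4], [5].

Sensitivity analysis guarantees stable decisions when probabilities are not extreme and posteriors are well separated [3]. Neither condition can be taken for granted. This leaves a basic question: how many bits keep all but a fraction $\varepsilon$ of the decisions of an *arbitrary* classifier?

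For two classes and binary features, a naive Bayes (NB) classifier is a halfspace. Representing it exactly takes $\Theta(L\log L)$ bits per weight in the worst case [6], [7]. Under the uniform distribution, Servedio [8] showed that integer weights $\sqrt L\,2^{\tilde O(\varepsilon^{-2})}$ give error $\varepsilon$ and that the factor $\sqrt L$ is necessary. Diakonikolas and Servedio [9] improved the dependence on $\varepsilon$ and treated product distributions with constant biases. De et al. [10] reached $\sqrt L\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ for the uniform distribution. Long and Servedio [11] treated Hamming balls. We know of no earlier bound of the form $\mathrm{poly}(L)F(\varepsilon)$ on the weights that holds for all product distributions, or for mixtures, arbitrary alphabets and several classes.

We prove such bounds and find the optimal exponents. The main results, collected in Table I, are:

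- For two-class NB, the bit-width grows as $\varepsilon^{-1/2}$, up to logarithms, if the features are independent or the data follow the classifier's own model. The logarithm of the weights is polylogarithmic in $1/\varepsilon$ under the uniform distribution [10], so extreme probabilities make the problem exponentially harder.
- With three or more classes, or with arbitrary parameters and two or more mixture components, the exponent is $1$.
- For tree augmented network (TAN) structures, the bit-width can be almost linear in the alphabet size, even with four features and a fixed small $\varepsilon$.

**TABLE I. Bits per parameter, with $\ell=\log_2(1/\varepsilon)$**

| Structure | Classes | Data | Always sufficient | Sometimes necessary |
|---|---|---|---|---|
| NB | 2 | product | $\frac12\log_2 L+O(\varepsilon^{-1/2}\ell^{12})$ | $\Omega(\varepsilon^{-1/2})$ |
| NB | 2 | own model | $O(\log L+\varepsilon^{-1/2}\ell^{12})$ | $\Omega(\varepsilon^{-1/2})$ |
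| NB | $K$ | mixture of $J$ products | $O_{J,K}(\log L+\varepsilon^{-1}\ell^{11})$ | $\Omega(\varepsilon^{-1})$ if $K\ge3$ or $J\ge2$ |
| TAN, $q$ values | 2 | own model | not studied | $\Omega(q^{\alpha})$ for $\alpha<1$, $\varepsilon\le\varepsilon_\alpha$ |

Section II fixes the notation. Sections III and IV contain the upper and lower bounds, respectively, and Section V concludes.

## II. Background

### A. Reduced Precision Classifiers

The features $X_1,\dots,X_L$ have finite alphabets. An NB classifier $h$ with $K$ classes assigns $\mathbf x$ to the class that maximizes
$$\sigma_c(\mathbf x)=W_{0,c}+\sum_{i=1}^L W_{i,c}(x_i).$$
Ties go to the first class. In a TAN, $W_{i,c}$ may also depend on one parent feature. The parameters are arbitrary real numbers unless stated otherwise. For two classes, labeled $\pm1$, we have $h(\mathbf x)=+1$ exactly if the score
$$S(\mathbf x)=\sigma_{+1}(\mathbf x)-\sigma_{-1}(\mathbf x)=\theta_0+\sum_i w_i(x_i)$$
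is nonnegative.

A *$B$-bit classifier* has all parameters in $\{-(2^B-1),\dots,0\}$. Up to a common factor this is the format of [1], and as there the tables need not be normalized. Integer parameters of absolute value at most $U$ can be shifted into this format with $B=\log U+O(1)$. Logarithms are binary.

For a distribution $\mathrm P$ of $\mathbf X$, let $B(h,\mathrm P,\varepsilon)$ be the least $B$ for which some $B$-bit classifier $h'$ with the structure of $h$ satisfies
$$\mathrm P\big(h'(\mathbf X)\ne h(\mathbf X)\big)\le\varepsilon .$$
The CRs of $h$ and $h'$ then differ by at most $\varepsilon$.

### B. Data Distributions

A *$J$-mixture* is a convex combination of $J$ product distributions. Data whose features are independent given the class form a $K$-mixture.

The pair $(h,\mathrm P)$ is *generative* if the parameters of $h$ are the log probabilities of a strictly positive Bayesian network whose feature marginal is $\mathrm P$.

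## III. Upper Bounds on the Bit-Width

### A. Setting

Let $0<\varepsilon\le1/4$ and $\ell=\log(1/\varepsilon)$. It suffices to reach error $O(\varepsilon)$ and then rescale $\varepsilon$. Since alphabets are finite, a small change of the $W_{0,c}$ removes all ties without changing any decision.

For a score $S$ that never vanishes, let $\delta>0$ be the least number with $\mathrm P(|S|\le\delta)\ge\varepsilon$. Then
$$\mathrm P(|S|\le\delta)\ge\varepsilon,\qquad \mathrm P(|S|<\delta)<\varepsilon.\tag{1}$$
The second inequality provides a margin. The first forces additive structure on the parameters, which we describe next.

### B. Decomposition of the Parameters

The following is an inverse theorem of the kind due to Arak, see [13]. The use of dissociated sets is familiar from [14]. We prove the version that we need.

**Lemma 1** (Decomposition). *Let $V_1,\dots,V_L$ be independent with finite ranges. Suppose that their sum lies in some closed interval of length $2\delta$ with probability at least $\varepsilon$. Put $k=\lceil\ell\rceil$. There are $\mathbf u\in\mathbb R^k$ and values $r_i$ of $V_i$ such that*
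$$V_i-r_i=\langle\mathbf z_i,\mathbf u\rangle+v_i+\delta s_i .$$
*Here $\mathbf z_i\in\{0,\pm1\}^k$, $v_i\in\mathbb R$ and $s_i\in[-2,2]$ are functions of $V_i$, with $\mathbf z_i=0$ and $s_i=0$ whenever $v_i\ne0$. Moreover,*
$$\sum_i\mathrm P(v_i\ne0)\le\Lambda,\qquad\sum_i\big(\mathrm P(\mathbf z_i\ne0)+\mathbb E s_i^2\big)=O(\varepsilon^{-2}),$$
*where $\Lambda=c_0\ell^2$ for an absolute constant $c_0\ge1$.*

We call a nonzero $v_i$ a *jump*.

*Proof:* Assume $\delta=1$. Let $V_i'$ be independent copies and $d_i=V_i-V_i'$. Esseen's inequality [12] states that an interval of length $2$ contains $\sum_iV_i$ with probability $O\big((\sum_i\mathbb E\min\{d_i^2,1\})^{-1/2}\big)$. Hence
$$\sum_i\mathbb E\min\{d_i^2,1\}\le A,\qquad A=O(\varepsilon^{-2}).$$

Call a set $I$ of indices dissociated if $|\sum_{i\in I}a_id_i|>2$ for every nonzero $\mathbf a\in\{0,\pm1\}^I$. Given the unordered pairs $\{V_i,V_i'\}$, the sum $\sum_i V_i$ is formed by independent fair choices. If some dissociated set has $k+1$ elements, the conditional probability of the interval is at most $2^{-k-1}\le\varepsilon/2$. So with probability at least $\varepsilon/2$, all dissociated sets have at most $k$ elements.

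Let $\mathrm{span}(\mathbf u)$ be the set of $\{0,\pm1\}$-combinations of the entries of $\mathbf u$. Define
$$\mu=\inf_{\mathbf u\in\mathbb R^k}\sum_i\mathrm P\big(\mathrm{dist}(d_i,\mathrm{span}(\mathbf u))>2\big).$$
If $I$ is a maximal dissociated set, then $|d_j|>2$ for $j\in I$, and every other $d_i$ is within $2$ of $\mathrm{span}(d_I)$. For fixed $I$ with $|I|\le k$ and given $d_I$, the latter event has probability at most $e^{k-\mu}$. A union bound over $I$ gives
$$\varepsilon/2\le(1+A)^ke^{k-\mu}.$$
Thus $\mu=O(\ell^2)$. Fix $\mathbf u$ for which the sum in the definition of $\mu$ is at most $\mu+1$.

Choose the value $r_i$ of $V_i'$ that minimizes the conditional expectation of
$$\mathbf 1\big(\mathrm{dist}(d_i,\mathrm{span}(\mathbf u))>2\big)/(\mu+1)+\min\{d_i^2,1\}/A .$$
These minima sum to at most $2$. Now distinguish three cases:

- If $|V_i-r_i|\le2$, put $s_i=V_i-r_i$.
- Otherwise, if $V_i-r_i$ is within $2$ of some $\langle\mathbf z_i,\mathbf u\rangle$, let $s_i$ be the remainder.
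- In all other cases put $v_i=V_i-r_i$.

Unassigned terms are zero. Both $\mathbf 1(\mathbf z_i\neq0)$ and $s_i^2/4$ are at most $\min\{(V_i-r_i)^2,1\}$, which proves the bounds. ∎

### C. Certifying Decisions from Samples

The next lemma is the main tool. It derives the sign of a sum from comparisons of single summands with a fixed sample. If one comparison may involve two summands, the failure probability is squared. Inferring signs from the gaps in a sorted sample goes back to Kane et al. [15].

**Lemma 2** (Certificates). *Let $Y_1,\dots,Y_m$ be independent, let $\theta\in\mathbb R$, and let $r\in\{0,2\}$. Draw $t$ further independent copies of each $Y_b$. The following holds with probability at least $1-(2m^2/t)^{1+r/2}$. If $\theta+\sum_bY_b\ge0$, there are a set $F$ with $|F|\le r$ and $\{0,\pm1\}$-combinations $p_b$ of the $mt$ copies such that*
$$Y_b\ge p_b\quad(b\notin F),\qquad\theta+\sum_{b\in F}Y_b+\sum_{b\notin F}p_b\ge0.\tag{2}$$

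*Proof:* By exchangeability we may fix numbers $y_b(j)$, $0\le j\le t$, draw $\mathbf a\in\{0,\dots,t\}^m$ uniformly, and set $Y_b=y_b(a_b)$. The other numbers are the copies. Write $\Sigma(\mathbf f)=\theta+\sum_by_b(f_b)$. List all tuples $\mathbf f$ with $\Sigma(\mathbf f)\ge0$ in a fixed order of nondecreasing $\Sigma$.

Let $\mathbf f^b$ be the first listed tuple whose $b$-th coordinate is $a_b$, and let $\mathbf g^b$ be its predecessor, when these exist. Both depend only on $a_b$. Cons the following *bad events*:

- For some $b$, $\mathbf f^b$ is the first tuple of the list.
- For some $b'\neq b$, $a_{b'}$ equals the $b'$-th coordinate of $\mathbf f^b$ or of $\mathbf g^b$.

We count each $b$ and each ordered pair $(b,b')$ as a separate event. Each event depends on at most two coordinates of $\mathbf a$ and has probability at most $2/t$. Their probabilities sum to at most $2m^2/t$.

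Suppose that $\mathbf a$ is listed and no bad event occurs. Put
$$p_b=Y_b-\big(\Sigma(\mathbf f^b)-\Sigma(\mathbf g^b)\big)\le Y_b .$$
In the bracket, $Y_b$ has coefficient one and no other $Y_{b'}$ appears. So $p_b$ is a $\{0,\pm1\}$-combination of copies. The tuples $\mathbf f^b$ are distinct, and none comes after $\mathbf a$. The brackets are therefore distinct consecutive gaps of the list up to $\mathbf a$, and they sum to at most $\Sigma(\mathbf a)$. This gives (2) with $F=\emptyset$ and settles the case $r=0$.

Now let $r=2$. If a bad event occurs, let $F$ be the set of coordinates on which it depends. Condition on $\mathbf a_F$, and apply the above argument to the other coordinates, with $\theta+\sum_{b\in F}Y_b$ in place of $\theta$. It fails with conditional probability at most $2m^2/t$. Summing over the bad events gives $(2m^2/t)^2$. ∎

We apply Lemma 2 to blocks of features. Put $n_0=\lceil6\Lambda\rceil$ and $m=n_0^2=O(\ell^4)$. Assign each feature independently and uniformly to one of $m$ blocks. Call $\mathbf X$ *separated* if no block contains two of its jumps.

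By Chernoff's bound, $\mathbf X$ has more than $n_0$ jumps with probability at most $2^{-n_0}\le\varepsilon$. Every other $\mathbf X$ is separated with probability at least $1/2$. Hence, for any event $\mathcal E$ that does not depend on the partition,
$$\mathrm P(\mathcal E)\le\varepsilon+2\,\mathrm P(\mathcal E,\ \mathbf X\text{ separated}).\tag{3}$$

### D. Bound for Two Classes and Independent Features

**Theorem 1** (Product Bound). *Let $h$ be a two-class NB classifier with arbitrary parameters, and let $\mathrm P$ be any product distribution. There is an NB score $S^*$ with integer parameters of absolute value at most $\sqrt L\,2^{O(\varepsilon^{-1/2}\ell^{12})}$ such that $\mathrm P(h(\mathbf X)S^*(\mathbf X)\ge1)\ge1-\varepsilon$. Hence*
$$B(h,\mathrm P,\varepsilon)\le\tfrac12\log L+O(\varepsilon^{-1/2}\ell^{12}).$$

The implied constants are absolute. The proof treats the parameters as unknowns and looks for a small solution of the inequalities (2). Values that occur in the sample are expensive, because each adds to the order of a determinant. All other values occur at most twice per inequality, which makes them almost free. This rests on the half-integrality of systems with two variables per inequality, cf. [16].

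**Lemma 3** (Small Solutions). *Consider finitely many inequalities in $g$ global unknowns $\mathbf y$ and at most $N$ local unknowns $\xi_j$, each of the form*
$$\langle\mathbf a,\mathbf y\rangle+(\text{at most two terms }\pm\xi_j)\ge b,\qquad\mathbf a\in\mathbb Z^g,\quad\|\mathbf a\|_\infty,|b|\le H,\tag{4}$$
*where $g,N,H\ge1$. If they have a solution, they have one with all absolute values at most $(10gNH)^{g+1}$.*

*Proof:* Add the sign constraints of an orthant that contains a solution, and take a vertex. It solves a nonsingular square system of tight constraints. Select rows of this system whose local parts form a nonsingular square matrix $\mathbf M$ on all local unknowns.

View these rows as edges on the local unknowns. Each connected component has as many rows as unknowns, so it consists of a spanning tree and one more row. Solve $\mathbf M\boldsymbol\xi=\mathbf e$ for a unit vector $\mathbf e$. The tree gives $\xi_j=\pm\xi_{\rm root}+e_j'$ with $e_j'\in\{0,\pm1\}$. The extra row then gives $\xi_{\rm root}\in\{0,\pm\frac12,\pm1\}$. So $2\mathbf M^{-1}$ is an integer matrix with entries of absolute value at most $4$.

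Eliminate $\boldsymbol\xi$ from the other $g$ rows and double them. The result is a nonsingular system for $\mathbf y$ with integer coefficients. Its coefficients and right-hand sides are at most $10NH$ in absolute value. Cramer's rule gives $\|\mathbf y\|_\infty\le(10gNH)^g$. Finally, $\|\boldsymbol\xi\|_\infty\le2NH(1+g\|\mathbf y\|_\infty)$. ∎

*Proof of Theorem 1:* Scale $S$ so that $\delta=1$ in (1), and apply Lemma 1 to $V_i=w_i(X_i)$. With a suitable constant $\theta$,
$$S=\theta+\langle\mathbf Z,\mathbf u\rangle+\sum_iv_i+R,\qquad\mathbf Z=\sum_i\mathbf z_i,\qquad R=\sum_i(s_i-\mathbb Es_i).$$
By the inequalities of Markov and Chebyshev, there is $H_0=O(\varepsilon^{-3})$ such that $\|\mathbf Z\|_\infty,|R|\le H_0$ with probability at least $1-\varepsilon$.

*a) Reducing the number of jump values:* Let $\nu$ be the sum of the distributions of the $v_i$, restricted to nonzero values. Its mass is at most $\Lambda$. If $\nu=0$, this step changes nothing.

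For $\gamma>0$, greedily choose points $q_1<\dots<q_N$ of its support, including the extreme ones, such that $N\le\Lambda/\gamma+2$ and each open interval $(q_j,q_{j+1})$ has mass at most $\gamma$. Replace each jump $v$ by the largest $q_j\le v$, written $\bar v$. Put $\bar v_i=0$ if $v_i=0$. Call the resulting score $\bar S$, and note that $\bar S\le S$.

For fixed $\rho\in\mathbb R$, let $\mathcal A_n$ be the set of $n$-tuples of jump values with
$$\rho+\sum\bar v<0\le\rho+\sum v.$$
Lower the entries one at a time. The entry $v$ at which the sum turns negative satisfies $\bar v<x\le v$, where $x$ is determined by its position and the other entries. For given $x$, such values $v$ have mass at most $\gamma$. Hence $\nu^{\otimes n}(\mathcal A_n)\le n\Lambda^{n-1}\gamma$.

The sets $\mathcal A_n$ are symmetric and the features are independent. So the jumps of $\mathbf X$ form a tuple in some $\mathcal A_n$ with probability at most
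$$\sum_n\nu^{\otimes n}(\mathcal A_n)/n!\le\gamma e^\Lambda.$$

Apply this to every $\rho=\theta+\langle\mathbf a,\mathbf u\rangle-\tau$ with $\mathbf a\in\mathbb Z^k$, $\|\mathbf a\|_\infty\le H_0$, $\tau\in\frac12\mathbb Z$ and $|\tau|\le H_0+1$. There are $2^{O(\ell^2)}$ such numbers. We can therefore choose $\gamma$ so that the total probability is at most $\varepsilon$ and $\log N=O(\ell^2)$.

If $S\ge1$, take $\mathbf a=\mathbf Z$ and $\tau\in[\frac12-R,1-R]$. Outside the exceptional events this gives $\bar S\ge\frac12$. If $S\le-1$, then $\bar S\le-1$. Together with (1),
$$\mathrm P\big(h\bar S\ge\tfrac12\big)\ge1-3\varepsilon.\tag{5}$$

*b) Choosing small parameters:* Draw $t=\lceil2m^2\varepsilon^{-1/2}\rceil$ independent copies of $\mathbf X$. Regard $\theta$, the entries of $\mathbf u$, and those $q_j$ that occur as jumps in the copies as global unknowns. Regard the other $q_j$ as local unknowns. The number $g$ of global unknowns satisfies
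$$\mathbb Eg\le1+k+t\Lambda=O(\varepsilon^{-1/2}\ell^{10}).$$

Let $H$ be a sufficiently large fixed power of $1/\varepsilon$. Impose all inequalities (4) that the true values satisfy, keeping the strongest one for each left-hand side. Lemma 3 gives a solution bounded by $U=2^{O(g\ell^2)}$, which we choose as a function of the copies alone. Let $S'$ be obtained by substituting this solution into $\bar S$, with $R$ unchanged.

*c) Error of the new score:* We bound the probability of $\mathcal E=\{\bar S\ge\frac12>S'\}$ over $\mathbf X$ and the copies. Take the random partition of Section III-C. Let $R_b$ be the part of $R$ that belongs to block $b$, and put
$$Y_b=R_b+\sum_{i\text{ in block }b}\big(\langle\mathbf z_i,\mathbf u\rangle+\bar v_i\big).$$
Given the partition, apply Lemma 2 with $r=2$ and constant $\theta-\frac12$. It fails with probability at most $\varepsilon$.

For each of $\mathbf X$ and its copies, add the number of nonzero $\mathbf z_i$, the number of jumps, and $\sum_b|R_b|$. Let $T$ be the total. By Lemma 1, $\mathbb ET$ is bounded by a fixed power of $1/\varepsilon$. So $mT+1\le H$ with probability at least $1-\varepsilon$.

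Suppose that this bound holds and $\mathbf X$ is separated. Move the terms $R_b$ and the constant $\frac12$ in (2) to the right-hand sides. Every $p_b$ involves only global unknowns, and every $Y_b$ involves at most one local unknown. So all inequalities (2) have the form (4), and they hold for the new solution. Adding them gives $S'\ge\frac12$.

By (3), $\mathrm P(\mathcal E)\le5\varepsilon$. The same argument applies to $-\bar S$. By (5) and Markov's inequality, we can fix the copies so that
$$g=O(\varepsilon^{-1/2}\ell^{10}),\qquad\mathrm P\big(hS'\ge\tfrac12\big)\ge1-O(\varepsilon).$$

*d) Rounding:* The parameters of $S'$ have absolute value at most $(k+1)U+4$. Round each of them, independently and without bias, to an adjacent multiple of $\sqrt{\varepsilon/(L+1)}$. For every input, the total rounding error has variance at most $\varepsilon/4$. So its absolute value is below $\frac12$ with probability at least $1-\varepsilon$. Fix a rounding that is at least as good as the average, and divide by the step size to obtain $S^*$. ∎

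### E. Bound for Generative Parameters

**Theorem 2** (Generative Bound). *Every generative two-class NB pair satisfies*
$$B(h,\mathrm P,\varepsilon)=O(\log L+\varepsilon^{-1/2}\ell^{12}).$$

Here $\mathrm P$ is a mixture. However, close to the decision boundary it is dominated by a multiple of one component, and elsewhere the original score already has a margin.

*Proof:* The score $S$ is the natural logarithm of the posterior odds. If a class has prior below $\varepsilon$, then $h$ selects it with probability at most $2\varepsilon$, and a constant classifier suffices. So assume $|\theta_0|\le\ln(1/\varepsilon)$.

Apply Theorem 1 to the distribution $\mathrm P_+$ of $\mathbf X$ given class $+1$. Let $U$ bound the parameters of $S^*$. Where $|S|<1$ we have $\mathrm P(\mathbf x)\le(1+e)\mathrm P_+(\mathbf x)$. Hence
$$\mathrm P(|S|<1,\ hS^*<1)\le4\varepsilon.\tag{6}$$

Let $M=2\ln(L/\varepsilon)+2$, and obtain $\tilde S$ by clipping each $w_i$ to $[-M,M]$. We claim that, with probability at least $1-2\varepsilon$, either $\tilde S=S$ or $h\tilde S\ge1$.

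By symmetry, consider class $+1$. Then $\mathbb Ee^{-w_i}=1$ and $\mathbb Ee^{-\min\{w_i,M\}}\le1+e^{-M}$. By Markov's inequality and a union bound, the inequalities
$$w_i\ge-M,\qquad\sum_{j\ne i}\min\{w_j,M\}\ge-M/2$$
hold for all $i$, except with probability
$$Le^{-M}+L(1+e^{-M})^Le^{-M/2}\le2\varepsilon.$$
If they hold and some $w_i$ is clipped, then $S\ge\tilde S\ge M/2-\ln(1/\varepsilon)\ge1$. This proves the claim.

Put $S''=S^*+((L+1)U+1)\tilde S$. If $h\tilde S\ge1$, then $hS''\ge1$. Otherwise, outside the exceptional events, $\tilde S=S$, $0\le hS<1$ and $hS^*\ge1$ by (6). Again $hS''\ge1$. Rounding the parameters of $S''$ to multiples of $1/(L+1)$ preserves these decisions and yields integers of size $O(L^2UM)$. ∎

### F. Bound for Several Classes and Mixtures

**Theorem 3** (General NB Bound). *For every NB classifier $h$ with $K$ classes and arbitrary parameters, and every $J$-mixture $\mathrm P$,*
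$$B(h,\mathrm P,\varepsilon)=O_{J,K}(\log L+\varepsilon^{-1}\ell^{11}).$$

Each parameter now takes part in several comparisons, so Lemma 3 no longer applies. We use Lemma 2 with $r=0$ instead. Theorem 4 will show that the resulting loss is unavoidable.

*Proof:* Shift all parameters to be nonpositive. A *task* is a mixture component together with an ordered pair $(c,c')$ of distinct classes. There are $\rho\le JK^2$ tasks.

For each task, let $S=\sigma_c-\sigma_{c'}$ and $w_i=W_{i,c}-W_{i,c'}$. Define $\delta$ by (1) and apply Lemma 1, both under the component of the task. Choose *reference values* $x_i^0$ with $w_i(x_i^0)=r_i$, and put
$$\theta=\theta_0+\sum_ir_i,\qquad\eta=\frac{\delta}{2L},\qquad T_i=\langle\mathbf z_i,\mathbf u\rangle+v_i+\lfloor2Ls_i\rfloor\eta .$$
Then $w_i(X_i)-r_i\ge T_i$, with equality at jumps. Moreover, $S\ge\delta$ implies $\theta-\eta+\sum_iT_i\ge0$. Scale all parameters so that $\eta\ge1$ in every task.

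*a) Constraints:* For each task, draw $t=\lceil2m^2/\varepsilon\rceil$ copies of $\mathbf X$ from its component. Let $\mathbf y$ collect the $W_{0,c}$ and, for all tasks, $\theta$, $\mathbf u$, $\eta$ and the jump values in the copies.

An *$H$-form* is an integer combination of the entries of $\mathbf y$ with coefficients bounded by $H$ in absolute value, except that the coefficients of the $\eta$'s may reach $HL^2$. Let $H$ be a sufficiently large fixed power of $1/\varepsilon$. Treat $\mathbf y$ and the table entries as unknowns, and impose for every task:

1. $\theta=W_{0,c}-W_{0,c'}+\sum_iw_i(x_i^0)$ and $\eta\ge1$;
2. $W_{i,c}(x)\le0$, and every inequality $w_i(x)-w_i(x_i^0)\ge(H\text{-form})$ that the true values satisfy;
3. every inequality $(H\text{-form})\ge0$ that the true values satisfy.

Take any solution that depends only on the copies, and let $S'$ be its score for a given task. Apply Lemma 2 with $r=0$ and constant $\theta-\eta$ to the block sums $Y_b$ of the $T_i$. As in Theorem 1, all combinations used below are $H$-forms with probability at least $1-\varepsilon$. Suppose that $S\geq\delta$ and $\mathbf X$ is separated.

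For a feature without a jump, $w_i(X_i)-w_i(x_i^0)\ge T_i$ is a constraint of type 2. If block $b$ has its jump at feature $i$, then $Y_b\ge p_b$ reads
$$w_i(X_i)-w_i(x_i^0)\ge p_b-\sum_{j\ne i\text{ in block }b}T_j,$$
which is also of type 2. The remaining inequalities in (2) are of type 3. Adding all of them and using type 1 gives $S'\ge1$. By (1) and (3), $\mathrm P(S>0,\ S'<1)=O(\varepsilon)$ under the component of the task.

Thus the solution reproduces $h$ with margin $1$, except with probability $O(\rho\varepsilon)$ on average over the copies.

*b) A small solution:* Below, $\kappa$ denotes positive integers that depend only on $J$ and $K$. First fix $\mathbf y$ at its true value. Let $\boldsymbol\omega_i$ collect the at most $\rho K$ entries of feature $i$ at its reference values.

Each constraint of type 2 involves at most one other value $x$ of that feature. For each such $x$ separately, remove its $K$ entries by Fourier–Motzkin elimination. This shows that the feasible $\boldsymbol\omega_i$ form a polyhedron $\mathcal P_i$ in the nonpositive orthant. Its inequalities have integer coefficients bounded by $\kappa$, and their right-hand sides are $\kappa H$-forms.

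Take a vertex of the subset of $\prod_i\mathcal P_i$ cut out by the $\rho$ equations of type 1. At most $\rho$ of its components $\boldsymbol\omega_i$ fail to be vertices of $\mathcal P_i$. Otherwise one could move in two opposite directions within their faces while keeping the equations. This is the Shapley–Folkman argument [17]. Append the exceptional $\boldsymbol\omega_i$ to $\mathbf y$, and let $g$ be the new dimension.

By Cramer's rule, each entry of every other $\boldsymbol\omega_i$ is a $\kappa H$-form divided by $\kappa$. Next, for each non-reference value $x$, choose a vertex of the polyhedron of its $K$ feasible entries, given $\boldsymbol\omega_i$ and $\mathbf y$. These entries have expressions of the same kind, with a larger $\kappa$.

Substitute all these expressions into the constraints and clear denominators. We obtain a feasible integer system in $\mathbf y$ alone, with right-hand sides $0$ or $1$. Its coefficients are bounded by $\kappa H$, except in the $\rho$ equations and in the $\rho$ columns of the $\eta$'s, where the bound is $\kappa HL^3$.

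Take a vertex in an orthant that contains a solution. Each term of a determinant in Cramer's rule has at most $2\rho$ exceptional factors. Hence
$$\|\mathbf y\|_\infty\le g!\,(\kappa H)^gL^{6\rho}.$$
The table entries exceed this bound by a factor of at most $g\kappa HL^2$.

By Markov's inequality, fix the copies so that the error is $O(\rho\varepsilon)$ and $g=O_{J,K}(t\Lambda)=O_{J,K}(\varepsilon^{-1}\ell^{10})$. Rounding to multiples of $1/(2L+2)$ changes score differences by at most $\frac12$, which completes the proof. ∎

## IV. Worst-Case Classifiers

The following bounds hold for every choice of $B$-bit parameters, including rounded ones.

We make examples generative by tilting. Let $\mathrm P_0$ be a strictly positive product distribution and let $\sigma_c$ be NB scores. For $\lambda>0$,
$$\mathrm P(c,\mathbf x)\propto\mathrm P_0(\mathbf x)e^{\lambda\sigma_c(\mathbf x)}\tag{7}$$
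is an NB model with the same decisions. For small $\lambda$, its feature marginal is at least $\mathrm P_0/2$ everywhere. The same holds for a TAN whose features form a path, if $\mathrm P_0$ is a positive Markov chain along that path.

### A. Naive Bayes Structures

**Theorem 4** (Optimality of the Exponents). *For all sufficiently small $\varepsilon$, there are the following NB examples.*

*(a) Two classes, with $B(h,\mathrm P,\varepsilon)=\Omega(\varepsilon^{-1/2})$. One can use either three features or $O(\varepsilon^{-1/2})$ binary features.*

*(b) Any $K\ge3$ and two features, with $B(h,\mathrm P,\varepsilon)=\Omega(\varepsilon^{-1})$.*

*(c) Two classes, $O(\varepsilon^{-1})$ features and a $2$-mixture, with $B(h,\mathrm P,\varepsilon)=\Omega(\varepsilon^{-1})$.*

*In (a) and (b), one may require either that $\mathrm P$ is a product distribution or that the pair is generative.*

In these examples $\log L=O(\ell)$, so the exponents in Theorems 1–3 cannot be lowered. The term $\frac12\log L$ in Theorem 1 is necessary by [8].

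Part (c) and Theorem 2 show that, on two-class NB data, generative parameters need fewer bits in the worst case than arbitrary ones. This parallels the higher robustness of generative parameters observed in [1]. We do not claim that margin training produces example (c).

*Proof:* (a) Take $6N$ items $(a,i,\pm)$ with $a\in\{1,2,3\}$ and $1\le i\le N$. Item $(a,i,\pm)$ has weight $\pm3^i$, and $\theta_0=0$. Either let feature $a$ be uniform on the items of group $a$, or use one binary feature per item, active with probability $1/(6N)$. In both cases, every input consisting of one item from each group has probability $\Omega(N^{-3})$, also after (7).

Choose $N$ of order $\varepsilon^{-1/2}$, small enough that error $\varepsilon$ allows fewer than $N/2$ wrong inputs of this kind. Delete one index of each wrong input. On the remaining set $I$, with $|I|>N/2$, all such inputs are classified correctly.

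Let $\alpha_{a,i}$ be the difference between the new weights of $(a,i,+)$ and $(a,i,-)$. Take $j<i$ in $I$, and let $a',a''$ be the other two groups. Item $(a,i,+)$ with any items of index $j$ from $a'$ and $a''$ gives a positive input. Reversing all signs gives a negative one. Subtracting their new scores shows that
$$\alpha_{a,i}>|\alpha_{a',j}|+|\alpha_{a'',j}|.$$
So $\min_a\alpha_{a,i}$ is at least $1$ at the second index of $I$ and at least doubles at each later one. Since $|\alpha_{a,i}|\le2^{B+2}$, we get $B\ge N/2-4$.

(b) Let $K=3$; further classes receive very negative scores. The first feature is uniform on $4N$ values. We identify each with its vector $x=(x_1,x_2,x_3)$ of class scores:
$$O_i=(0,0,0),\quad P_i=(4^i,0,1),\quad Q_i=(-1,0,-4^i),\quad T_i=(4^i+1,0,-4^i-1).$$
The second feature is uniform on the at most $12N$ *tests* $(c,c',\tau)$, where $c<c'$ and $\tau=x_c-x_{c'}-\frac12$ for some $x$. A test adds $0$ to class $c$, adds $\tau$ to class $c'$, and adds a very negative number to the third class. The decision is $c$ if $x_c-x_{c'}>\tau$ and $c'$ otherwise.

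Each input has probability $\Omega(N^{-2})$. For a suitable $N$ of order $1/\varepsilon$, there is thus a set $I$ of more than $N/2$ indices whose four values are classified correctly on all tests. Among these values, the new parameters preserve every strict inequality
$$x_c-x_{c'}>\tilde x_c-\tilde x_{c'},\tag{8}$$
because a test separates the two sides.

Let $\alpha(x)$ and $\beta(x)$ be the new differences for the class pairs $(1,2)$ and $(2,3)$. Subtract their values at one fixed $O_i$ with $i\in I$. By (8), for $i\in I$,
$$\alpha(P_i),\beta(Q_i)>0>\beta(P_i),\alpha(Q_i).$$
For $j<i$ in $I$, (8) then gives
$$\alpha(P_i)>(\alpha+\beta)(P_i)>(\alpha+\beta)(T_j)>\alpha(P_j)+\beta(Q_j).$$
The same bound holds for $\beta(Q_i)$. Hence the positive integer $\alpha(P_i)+\beta(Q_i)\le2^{B+2}$ at least doubles along $I$. Therefore $B\ge N/2-3$.

(c) Use one ternary feature for each of the $4N$ values $x$ in (b), with weight $x_c$ in state $c$. Add a test feature whose value $(c,c',\tau)$ has weight $-\tau-\sum_xx_{c'}$, and put $\theta_0=0$.

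The two equally likely mixture components are indexed by $c'\in\{2,3\}$. In component $c'$, each ternary feature takes each state other than $c'$ with probability $1/(8N)$, and the test is uniform.

Consider the input with test $(c,c',\tau)$, feature $x$ in state $c$, and all other ternary features in state $c'$. It has probability $\Omega(N^{-2})$ and score $x_c-x_{c'}-\tau$. Subtracting the new scores of two correctly classified inputs with the same test shows that the new weights preserve (8). The argument of (b) now gives $B\ge N/2-O(1)$. ∎

### B. Tree Augmented Structures

Let $H_{\rm b}$ denote the binary entropy function.

**Theorem 5** (TAN Bound). *Let $q\ge4$ be a power of two. There is a generative two-class TAN pair with four features, each having at most $q$ values, such that for all $\varepsilon\le1/1200$,*
$$B(h,\mathrm P,\varepsilon)\ge(q/2)^{1-H_{\rm b}(17\sqrt\varepsilon)}-3 .$$

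By Theorem 2, the corresponding bit-width for NB is bounded independently of $q$. The difference arises because two dependent features can sample an edge of any graph. We use a graph in which long paths survive the deletion of a small fraction of the edges, in the spirit of [18], [19]. The entropy count resembles lower bounds for the greater-than function [20].

*Proof:* Let $n=q/2$. The features form the path $X_1\to X_2\to X_3\to X_4$. Here $x_1,x_4\in\{0,1,2\}$, while $x_2=(i,f)$ and $x_3=(j,f')$ lie in $\{1,\dots,n\}\times\{0,1\}$. The score is
$$S=3^ix_1+3^jx_4-\tfrac12-\begin{cases}f\,3^j+2\cdot3^i,&i\le j,\\ f'3^i+2\cdot3^j,&i>j.\end{cases}$$
For $i<j$, it is negative when $x_4=f$ and positive when $x_4=f+1$, whatever the value of $x_1$. The case $i>j$ is symmetric.

Draw an *edge* as follows. Choose one of the $\log n$ non-leaf levels of the dyadic tree on $\{1,\dots,n\}$, then an interval on this level, and then one point from each half of the interval. All choices are uniform. Assign the two points to $i$ and $j$ in random order, and choose $f,f',x_1,x_4$ uniformly. Each edge thus yields $72$ equally likely inputs.

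Mix this distribution equally with the uniform one. The result is a positive Markov chain, to which we apply (7). Given a $B$-bit classifier with error at most $\varepsilon$, call an edge *good* if all its inputs are classified correctly. A random edge fails to be good with probability at most $4\cdot72\,\varepsilon=288\varepsilon$.

*a) Growth along good edges:* The new score has the form $a(x_1,x_2)+b(x_2,x_3)+d(x_3,x_4)$ with integer tables. Define the spans of $x_2$ and $x_3$ as
$$|a(2,x_2)-a(0,x_2)|\quad\text{and}\quad|d(x_3,2)-d(x_3,0)|.$$
They are at most $2^{B+2}$. Let $\mu_i$ be the least span among the four values of $X_2$ and $X_3$ with index $i$.

Let $i<j$ form a good edge, and let $x_3$ have index $j$. For $f=0,1$, the sign pattern above forces $d(x_3,f+1)-d(x_3,f)$ to exceed the span of $x_2=(i,f)$. Adding these two inequalities, and arguing in the same way for the other orientation, gives
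$$\mu_j\ge2\mu_i+2.$$
Let $D(j)$ be the number of edges in a longest increasing path of good edges that ends at $j$. It follows that $B\ge\max_jD(j)-2$.

*b) Existence of a long path:* For a dyadic interval $I$, let $e_I$ be the probability that $D(i)\ge D(j)$, for independent uniform points $i$ and $j$ of its left and right halves. Good edges have $D(i)<D(j)$. So the average of $e_I$ is at most $288\varepsilon$.

Suppose $e_I\le1/4$, and let $\tau$ be the least integer with $\mathrm P(D(i)>\tau)\le\sqrt{e_I}$. Then $\mathrm P(D(i)\ge\tau)>\sqrt{e_I}$, and independence gives $\mathrm P(D(j)\le\tau)\le\sqrt{e_I}$. So $D$ identifies the half that contains a uniform point of $I$ with error at most $\sqrt{e_I}$.

Put $\psi(e)=H_{\rm b}(\min\{\sqrt e,1/2\})$. By Fano's inequality, $D$ carries at least $1-\psi(e_I)$ bits of information about that half. This also holds trivially if $e_I>1/4$.

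Apply the chain rule to the binary digits of a uniform index. Since $\psi$ is concave and nondecreasing,
$$\log\big(1+\max_jD(j)\big)\ge\big(1-\psi(288\varepsilon)\big)\log n .$$
The theorem follows because $\sqrt{288\varepsilon}\le17\sqrt\varepsilon\le1/2$. ∎

## V. Conclusion and Future Work

For a fixed number of classes and of product components in the data, the decisions of every NB classifier can be approximately preserved with a bit-width logarithmic in the number of features. This needs no condition on alphabets, margins or extreme probabilities. Up to logarithmic factors, the worst-case cost of accuracy is $\varepsilon^{-1/2}$ bits for two classes with product or generative data, and $\varepsilon^{-1}$ bits in general. For TAN structures, the cost can be almost linear in the alphabet size.

The upper bounds also limit the loss in CR. The lower bounds do not imply such a loss, since the generative examples have nearly tied posteriors. The upper bounds are asymptotic and do not account for the 3 to 4 bits observed in [1].

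Three questions remain: 1) whether the logarithmic factors in $\varepsilon$ can be removed; 2) how efficiently the parameters can be computed; and 3) whether TANs with a fixed alphabet admit a bound of the form $O(\log L)+F(\varepsilon)$.
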